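# Dissensus of the Oja Opinion Flow from Generic Random Opinions on Connected Networks of Polylogarithmic Minimum Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Al-Abri and Zhang introduced opinion dynamics on the sphere in which agents follow the Oja flow of the current covariance of their opinions. They studied the complete graph and left incomplete networks open. We let each agent use the covariance of its own neighborhood, with independent initial opinions in a fixed dimension $d\ge2$. Take any positive Lipschitz density and distort it by almost any linear map. Then there is a constant $K$ such that, on every connected unsigned graph with $N$ agents and minimum degree at least $(\log N)^K$, the opinions converge to an exact dissensus with probability tending to one. Asymptotically, the two camps do not depend on the graph. The conclusion can fail at minimum degree $c\log N$ for small $c$. For uniform initial opinions, an exceptional case, we prove dissensus under an additional spectral condition. The network then splits at time $\frac{d+2}{4}\log N$, to leading order when degrees are comparable, along the degree-weighted principal component of the initial opinions.

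## I. Introduction

Most models of polarization obtain two opposing camps by prescribing antagonistic edges [2], [3], [4]. Zhang, Al-Abri and Zhang [1] proposed a mechanism that needs no such edges: each opinion follows the Oja principal component analysis (PCA) flow of the covariance of the current opinions. On the complete graph, they analyzed local stability and the regions of attraction for two and three agents. They named general complete and incomplete networks as future work.

The same authors developed the model further in [5]. With all-to-all coupling, all opinions move by a common normalized linear map, as shown for this type of system by Lohe [6]. Li [7] extended this representation to the mean-field limit and reduced the dynamics on angular Gaussian laws. On incomplete networks, global results are known for consensus on spheres [8] and for the Kuramoto model on expanders [9], and they rely on a gradient structure. Mean-field approximations on graphs of large degree [10] do not need that structure, but hold for limited times. We know of no earlier theorem that takes the covariance flow from random opinions to dissensus on large incomplete networks.

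This paper proves such a theorem. The main difficulty is that dissensus concerns every agent and infinite time. Many agents start closer to the boundary between the camps than the sampling error of their neighborhoods, so a mean-field approximation cannot decide their fate. We have no potential to use in its place. Uniform opinions add a second difficulty: the fluctuation that selects the axis has size about $N^{-1/2}$, far below the noise seen by an agent in a sparse network.

The contributions are as follows.

1. Almost every linear distortion of a positive Lipschitz density polarizes in the mean-field limit (Theorem III.3).
2. Every such polarizing law leads, with high probability, to exact dissensus on every connected graph of minimum degree at least $(\log N)^K$, where $K$ depends on the law (Theorem IV.4). This is the main result.
3. For uniform opinions and under a spectral condition, we prove dissensus and identify its axis, camps and time (Theorem IV.6).
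4. Counterexamples show that "with high probability" cannot be replaced by "almost surely", and that a logarithmic minimum degree is necessary for a statement about all graphs (Theorem V.1).

Section II formulates the problem. Sections III and IV treat the infinite population and finite networks. Section V gives counterexamples and Section VI concludes. One long proof is deferred to Section VII.

## II. Problem Formulation

Consider $N$ agents with opinions $v_i\in\mathbb S^{d-1}$, where $d\ge2$ is fixed.

**Assumption II.1.** The graph is undirected, unsigned and connected.

**Assumption II.2.** The initial opinions $x_i=v_i(0)$ are independent, with a common law $\nu$ that has a positive Lipschitz density.

Let $\mathcal N_i$ consist of agent $i$ and its neighbors. Put $D_i=|\mathcal N_i|$ and $D=\min_iD_i$. Let $W_{ik}=1/D_i$ for $k\in\mathcal N_i$, and $W_{ik}=0$ otherwise. With $f(v,B)=(I-vv^\top)Bv$, the dynamics are

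$$\dot v_i=f(v_i,\mathbf C_i),\qquad \mathbf C_i=\sum_kW_{ik}(v_k-m_i)(v_k-m_i)^\top,\qquad m_i=\sum_kW_{ik}v_k. \tag{1}$$

**Remark II.3.** On the complete graph, (1) is the model of [1] with time rescaled by $N$. On any regular graph, normalizing the covariance only rescales time.

**Definition II.4 (Dissensus).** A state is a dissensus if $v_i=s_iu$ for a unit vector $u$ and signs $s_i$ that are not all equal.

We write $[y]=y/|y|$ and $\|v\|_\infty=\max_i|v_i|$. For a $d\times d$ matrix, $|G|$ is the Frobenius norm and $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values. Constants $c,C$ may depend on $d$ and $\nu$, but never on the graph. The number $N$ is always large.

The vector field (1) has bounded first and second derivatives in $\|\cdot\|_\infty$, uniformly in the graph. For unit vectors $v,v'$ and symmetric $B$,

$$(v-v')^\top\big(f(v,B)-f(v',B)\big)=(v-v')^\top B(v-v')-\tfrac12\big(v^\top Bv+v'^\top Bv'\big)|v-v'|^2. \tag{2}$$

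## III. PCA-Based Opinion Dynamics of an Infinite Population

For invertible $G$, let $\Sigma(G)$ be the covariance of $[Gx]$ with $x\sim\nu$. Following [6], [7], consider

$$\dot G=\Sigma(G)\,G. \tag{3}$$

Then $y=[Gx]$ satisfies $\dot y=f(y,\Sigma(G))$.

**Definition III.1 (Polarizing law).** The law $\nu$ is polarizing if $\sigma_2/\sigma_1$ decays exponentially along the solution of (3) with $G(0)=I$.

For unit vectors $u,w$, the inequality $|[a]-[b]|\le2|a-b|/|b|$ gives

$$\Big|\frac G{|G|}-uw^\top\Big|\le\zeta^2,\quad |w^\top x|\ge\zeta\quad\Longrightarrow\quad\big|[Gx]-\operatorname{sign}(w^\top x)u\big|\le2\zeta. \tag{4}$$

Since the density is bounded, $\nu\{|w^\top x|<\zeta\}\le C\zeta$.

**Lemma III.2.** If $\nu$ is polarizing, then $G/|G|$ converges exponentially to $uw^\top$ for some unit vectors $u,w$.

*Proof.* We have $\hat G:=G/|G|=u_tw_t^\top+O(e^{-ct})$ for unit vectors $u_t,w_t$. By (4), $\Sigma(G)=\gamma_tu_tu_t^\top+O(e^{-ct/2})$ with $\gamma_t\in[0,1]$. Hence
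$$\dot{\hat G}=\Sigma\hat G-\langle\hat G,\Sigma\hat G\rangle\hat G=O(e^{-ct/2}).$$
So $\hat G$ converges exponentially, and the limit has rank one. ∎

The next proof uses volume expansion, in the spirit of Rantzer's density criterion [11].

**Theorem III.3.** Let $\nu$ have a positive Lipschitz density. For Lebesgue-almost every matrix $G_0$, the law of $[G_0x]$, $x\sim\nu$, is polarizing and has a positive Lipschitz density.

*Proof.* The map $x\mapsto[G_0x]$ is a diffeomorphism, which gives the last claim. The solution for the distorted law is $G(t)G_0^{-1}$, where $G$ solves (3) for $\nu$ from $G_0$. It therefore suffices to study $G$.

Let $(A_\alpha)$ be an orthonormal basis of the symmetric matrices. For symmetric $X$,
$$\sum_\alpha A_\alpha XA_\alpha=\tfrac12\big(X+(\operatorname{tr}X)I\big).$$
Each field $G\mapsto A_\alpha G$ preserves the Haar measure $|\det G|^{-d}dG$ and moves $y=[Gx]$ with velocity $f(y,A_\alpha)$. With $m=\mathbb Ey$, the divergence of (3) with respect to Haar measure is therefore

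$$2\sum_\alpha\mathbb E\big[(y-m)^\top A_\alpha(I-yy^\top)A_\alpha y\big]=(d-1)\operatorname{tr}\Sigma(G).$$

The law $\nu$ dominates $c$ times the uniform law, whose image under $G$ has mean zero. Thus $|m|\le1-c$ and $c\le\operatorname{tr}\Sigma\le1$.

Change time by $d\tau=\operatorname{tr}\Sigma\,dt$. The new flow multiplies the measure $\operatorname{tr}\Sigma\cdot\text{Haar}$ by exactly $e^{(d-1)\tau}$.

Let $G_0$ range over a compact set of invertible matrices, and put $a_j=\log\sigma_j(G)$. Then $\sum_ja_j=\tau+O(1)$. Also $a_j\ge-O(1)$, because $\Sigma\succeq0$. With $s=\sum_{j\ge2}a_j$, it follows that

$$a_1-a_2\ge\tau-2s-O(1),\qquad \sum_{i<j}(a_i-a_j)\le(d-1)\tau-2s+O(1).$$

In singular value coordinates, Haar measure has density proportional to $\prod_{i<j}\sinh(a_i-a_j)$. Hence the matrices reached at time $\tau$ with $a_1-a_2\le\tau/2$ have measure $O(\tau^de^{(d-1)\tau-\tau/2})$. Their initial conditions have measure $O(\tau^de^{-\tau/2})$.

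Apply the Borel–Cantelli lemma at integer $\tau$, and use $|da_j/d\tau|\le1$. For almost every $G_0$ we get $a_1-a_2\ge\tau/2-O(1)$ for all $\tau$. Since $\tau\ge ct$, the theorem follows. ∎

**Lemma III.4.** Let $\nu$ be uniform and let $\sigma_1>\sigma_2$ initially. Along (3), the leading left and right singular vectors are constant, and $\sigma_1^2/\sigma_2^2-1$ grows at least by the factor $e^{4t/(d(d+2))}$.

*Proof.* Write $G=U\operatorname{diag}(e^{a_j})V^\top$. By symmetry, $U$ and $V$ stay fixed and $\dot a_j=\mathbb Ey_j^2$, where $y=[\operatorname{diag}(e^{a_j})x]$.

Suppose $a_1$ is largest. Put $\theta=e^{2(a_j-a_1)}$, and let $X,Y$ be the squares of coordinates $1$ and $j$ of $x$. Then
$$y_1^2-y_j^2=\frac{X-\theta Y}{X+\theta Y+R},$$
where $0\le R\le1-X-Y$ depends only on the other coordinates. At $\theta=1$ the mean is zero. The derivative in $\theta$ is $-Y(2X+R)/(X+\theta Y+R)^2\le-2XY$.

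Since $\mathbb EXY=1/(d(d+2))$, we get $\dot a_1-\dot a_j\ge2(1-\theta)/(d(d+2))$. Thus $g=1/\theta-1$ satisfies $\dot g\ge4g/(d(d+2))$. ∎

**Remark III.5.** By Lemma III.4, a normalized nondegenerate centered Gaussian is polarizing whenever its covariance has a simple top eigenvalue. Both $u$ and $w$ are then the top eigenvector. The uniform law is stationary and is not polarizing.

## IV. PCA-Based Opinion Dynamics on Incomplete Networks

### A. Approximate Dissensus

**Definition IV.1.** A state is $(u,\mu,\xi)$-polarized if there are labels $s_k\in\{-1,0,1\}$ such that $|v_k-s_ku|\le\xi$ whenever $s_k\ne0$, and for every $i$,

$$\sum_{k:s_k=0}W_{ik}\le\xi,\qquad\Big|\sum_kW_{ik}s_k-\mu\Big|\le\xi.$$

Agents with $s_k\neq0$ are called *settled*.

**Lemma IV.2.** There is a constant $C_0$ with the following property. Let $G$ be a deterministic solution of (3) on $[0,S]$, with $S\le N$. Suppose
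$$\Big|\frac{G(S)}{|G(S)|}-uw^\top\Big|\le\zeta^2,\qquad r\ge\log N,\qquad \frac r{\sqrt D}\le\delta\le\zeta e^{-C_0S}.$$
Outside an event of probability $e^{-r}$, every solution of (1) that starts within $\delta$ of $([G(0)x_i])_i$ in $\|\cdot\|_\infty$ is $(u,\mu,C\zeta)$-polarized after time $S$. Here $\mu=\mathbb E\operatorname{sign}(w^\top x)$. The labels are $s_k=\operatorname{sign}(w^\top x_k)$ if $|w^\top x_k|\ge\zeta$, and $0$ otherwise.

*Proof.* At each time the vectors $y_k=[G(t)x_k]$ are independent and identically distributed. Apply Hoeffding's inequality to the neighborhood averages of $y_k$, $y_ky_k^\top$, $s_k$ and $1_{s_k=0}$, on a time grid of step $1/N$. With probability at least $1-CN^3e^{-cr^2}\ge1-e^{-r}$, all of them are within $C\delta$ of their means throughout $[0,S]$.

Then $y$ solves (1) up to an error $C\delta$. Gronwall's inequality gives $\|v(S)-y(S)\|_\infty\le C\delta e^{C_0S}\le C\zeta$. Now use (4). ∎

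### B. From Approximate to Exact Dissensus

**Lemma IV.3.** Let Assumptions II.1 and II.2 hold, and fix $\mu\in(-1,1)$ and $A\ge1$. Let $u$, $t_0\le A\log N$ and $\xi\in[1/N,(\log N)^{-4}]$ be deterministic. Outside an event of probability $N^{-A}$, the following holds. If $v(t_0)$ is $(u,\mu,\xi)$-polarized, then $v(t)$ converges exponentially to a dissensus, and each settled agent stays within $2\sqrt\xi$ of $s_ku$ for all $t\ge t_0$.

*Proof.* Constants may also depend on $\mu$ and $A$. Put $\chi=\sqrt\xi$ and $\gamma=1-\mu^2$. Let $S=A'\log N$, where the constant $A'\ge2/\gamma$ is chosen in Step 4. Then $\xi S=o(\chi)$ and $\chi S=o(1)$. In Steps 1–3, time is counted from $t_0$.

*Step 1: settled agents stay settled.* We have $\mathbf C_iv_i=\sum_kW_{ik}\big(v_i^\top(v_k-m_i)\big)v_k$. For settled agents put $\tilde v_k=s_kv_k$ and $z_k=\tilde v_k/(u^\top\tilde v_k)-u$. Then

$$\dot z_i=\sum_{k\text{ settled}}W_{ik}\alpha_{ik}(z_k-z_i)+O(\xi),\qquad \alpha_{ik}=\tilde v_i^\top(\tilde v_k-s_km_i)\,\frac{u^\top\tilde v_k}{u^\top\tilde v_i}. \tag{5}$$

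The error comes only from unsettled agents. While $\max|z_k|$ is small,
$$\alpha_{ik}=1-s_k\mu+O(\xi+\max|z_k|)\ge c.$$
The maximum principle gives $\max|z_k|\le C\xi(1+t)$. Hence, on $[0,2S]$ and for every agent $i$,

$$m_i=\mu u+o(\chi),\qquad \mathbf C_i=\gamma uu^\top+o(\chi). \tag{6}$$

*Step 2: it suffices that every agent leaves the equator.* Put $h_i=u^\top v_i=\cos\theta_i$. By (6), $\dot\theta_i=-\gamma\sin\theta_i\cos\theta_i+o(\chi)$. For $\chi\le\theta_i\le\arccos\chi$ this gives $\frac d{dt}\log\tan\theta_i\le-\gamma/2$, and the other hemisphere is symmetric. So an agent with $|h_i|>\chi$ at some time in $[0,S]$ is within angle $\chi$ of $\pm u$ at time $2S$.

Suppose this holds for all agents. At time $2S$, give each unsettled agent the sign of its pole. From then on (5) holds for all agents with no error term, so $\max|z_k|\le2\chi$ forever.

The weights on the edges now lie between positive constants. A linear consensus system with such weights on a connected graph converges exponentially to a common value [12]. Both signs occur because $|\mu|+2\xi<1$. The limit is therefore a dissensus.

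*Step 3: the states that keep agent $i$ on the equator form a thin set.* Let $\mathcal E_i$ be the set of polarized states whose solutions satisfy $|h_i|\le\chi$ on $[0,S]$. Take two states of $\mathcal E_i$ that differ only in the coordinate $h_i$, so that agent $i$ lies on the same meridian through $u$ in both. Agent $i$ is unsettled, so the same labels serve for both states.

Write $\partial$ for the difference between the two solutions. Put
$$R=\|\partial v\|_\infty,\qquad Y=\max_{k\text{ settled}}|\partial v_k|.$$
Then $Y(0)=0$ and $R(0)\le2|\partial h_i(0)|$. Derivatives of maxima below are upper Dini derivatives.

Since $|\partial\mathbf C_k|\le C(Y+\xi R)$, equations (2) and (6) give

$$\dot R\le(\gamma+C\chi)R+CY. \tag{7}$$

For settled $k$ we need more. The vector $\partial v_k$ is orthogonal to $v_k+v_k'=2s_ku+O(\chi)$. By (2), the change in the first argument of $f$ therefore contributes at most $-(\gamma-C\chi)|\partial v_k|$ to $\frac d{dt}|\partial v_k|$. For the second argument,

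$$\partial\mathbf C_k=\sum_{j\text{ settled}}W_{kj}(s_j-\mu)\big(u\,\partial v_j^\top+\partial v_j\,u^\top\big)+O(\chi R).$$

Here $|s_j-\mu|=1-s_j\mu$, and the weighted sum of these numbers is $\gamma+O(\xi)$. Thus $|f(v_k',\partial\mathbf C_k)|\le\gamma Y+C\chi R$. At an agent attaining $Y$, the two leading terms cancel:

$$\dot Y\le C\chi R. \tag{8}$$

Apply Gronwall's inequality to $R+(C/\gamma)Y$, with $C$ from (7). On $[0,S]$ this gives $R\le2R(0)e^{\gamma t}$, and then $Y\le C\chi R(0)e^{\gamma t}$. Since $|h_i|\le\chi$ in both solutions,

$$\tfrac d{dt}\partial h_i=\gamma\,\partial h_i+O(\chi R+Y)=\gamma\,\partial h_i+O\big(\chi R(0)e^{\gamma t}\big).$$

As $\chi S=o(1)$, we obtain $2\chi\ge|\partial h_i(S)|\ge\frac12e^{\gamma S}|\partial h_i(0)|$. Every section of $\mathcal E_i$ in the coordinate $h_i$ thus has diameter at most $e^{-\gamma S}$.

*Step 4: thin sets are unlikely.* Let $F$ be the field (1), $\phi_t$ its flow, and $\psi_t$ the density of $v(t)$. Liouville's formula gives

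$$\log\psi_{t_0}=\log\psi_0\circ\phi_{-t_0}-\int_0^{t_0}\operatorname{div}F\circ\phi_{-s}\,ds.$$

In $\|\cdot\|_\infty$, the functions $\log\psi_0$ and $\operatorname{div}F$ are $CN$-Lipschitz, and $\phi_{-s}$ is $e^{Cs}$-Lipschitz. So $\log\psi_{t_0}$ is $N^{A_1}$-Lipschitz, with $A_1$ independent of $A'$.

Given all other coordinates, $h_i$ has density proportional to $\psi_{t_0}(1-h_i^2)^{(d-3)/2}$. On $[-\frac12,\frac12]$ its logarithm is $CN^{A_1}$-Lipschitz and its integral is at most one. It is therefore bounded there by $CN^{A_1}$. Hence

$$\mathbb P\Big(v(t_0)\in\bigcup_i\mathcal E_i\Big)\le CN^{A_1+1}e^{-\gamma S}\le N^{-A}$$

for $A'=(A+A_1+2)/\gamma$. ∎

### C. Dissensus for Generic Initial Opinions

**Theorem IV.4.** Let Assumptions II.1 and II.2 hold, and let $\nu$ be polarizing, with $u,w$ as in Lemma III.2. There are $K$ and $N_0$, depending only on $\nu$ and $d$, such that if $N\ge N_0$ and
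$$D\ge(\log N)^K,$$
then with probability at least $1-1/N$:

1. The solution of (1) converges exponentially to a dissensus.
2. For all $t\ge K\log\log N$, every agent with $|w^\top x_i|\ge1/\log N$ is within $1/\log N$ of $\operatorname{sign}(w^\top x_i)\,u$.

By Theorem III.3, this applies to almost every linear distortion of any positive Lipschitz density.

*Proof.* Put $\zeta=(\log N)^{-5}$. By Lemma III.2, $G(S)/|G(S)|$ is within $\zeta^2$ of $uw^\top$ at a time $S=C\log\log N$. For large $K$, Lemma IV.2 applies with $r=2\log N$ and $\delta=r/\sqrt D$. So $v(S)$ is $(u,\mu,C\zeta)$-polarized with probability at least $1-N^{-2}$. Positivity of the density gives $|\mu|<1$. Apply Lemma IV.3 with $A=2$. ∎

### D. Dissensus for Uniform Initial Opinions

For the uniform law, the axis is selected by fluctuations. Let $\pi_i=D_i/\sum_kD_k$. The matrix $W$ is self-adjoint for the weights $\pi$. Let $\lambda$ be the larger of $0$ and its second largest eigenvalue. Put

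$$\rho=\frac{\max_iD_i}{D},\qquad \ell=\rho\log N,\qquad \kappa=\frac2{d+2},\qquad t_*=\frac{d+2}4\log N.$$

Let $q$ be a unit top eigenvector of $\sum_i\pi_ix_ix_i^\top$. The spectral condition is

$$D\ge N^{\lambda}\ell^{K}. \tag{9}$$

**Lemma IV.5.** Let $\nu$ be uniform. Choose $p$ large depending on $d$, and then $K$ large depending on $p$ and $d$. Assume (9), and put
$$\delta=\ell^{-K/4},\qquad T=t_*-\kappa^{-1}\log(2\ell^{p+1}).$$
There is a deterministic set $\mathcal M$ of at most $\exp(C\log^3N)$ invertible matrices with the following property. With probability tending to one, $\|v(t)-x\|_\infty\le1/\ell$ on $[0,T]$, and some $G\in\mathcal M$ satisfies:

- $\max_i|v_i(T)-[Gx_i]|\le\delta$;
- $\sigma_1^2/\sigma_2^2-1\ge\ell^{-p-3}$;
- its leading left and right singular vectors are within $\ell^{-5}$ of $q$.

The proof is in Section VII.

**Theorem IV.6.** Let $\nu$ be uniform. There is $K=K(d)$ such that, uniformly over graphs satisfying (9), the following hold with probability tending to one.

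1. The solution of (1) converges exponentially to a dissensus.
2. For $t\le t_*-K\log\ell$, every agent is within $1/\log N$ of its initial opinion.
3. For $t\ge t_*+K\log\ell$, every agent with $|q^\top x_i|\ge1/\log N$ is within $1/\log N$ of $\operatorname{sign}(q^\top x_i)\,q$.

*Proof.* Put $\zeta=\ell^{-5}$ and $S=\frac14d(d+2)(p+24)\log\ell$. Start (3) from each matrix of $\mathcal M$ that has the stated singular value gap. By Lemma III.4, after time $S$ its normalization is within $\zeta^2$ of $uw^\top$, where $u,w$ are its leading singular vectors.

For large $K$, Lemma IV.2 applies with $r=\ell^4$, which allows a union bound over $\mathcal M$. With Lemma IV.5, it shows that $v(T+S)$ is $(u,0,C\zeta)$-polarized, with $u,w$ within $\zeta$ of $q$.

Replace $u$ by the nearest point of a fixed $\zeta$-net of the sphere, enlarging $C$. Since $\ell^K\le N$, the net has at most $N$ points and $S\le\log N$. Apply Lemma IV.3 with $A=d+2$ to every point of the net. This gives statements 1 and 3. Statement 2 is part of Lemma IV.5. ∎

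**Remark IV.7.** For large $N$, condition (9) holds for regular graphs with $D\ge N^\alpha$ and $\lambda\le\alpha-\varepsilon$. It also holds with high probability for the random graph of mean degree $\bar D\ge(\log N)^{K+1}$, where $\rho\le2$ and $\lambda=O(\sqrt{\log N/\bar D})$. On these networks the agents find a global principal component that no neighborhood can observe.

## V. Counterexamples

Let $\mathcal P_n$ consist of five groups of $n$ agents arranged in a cycle. Two agents are adjacent when their groups are equal or consecutive. For large $n$, this graph satisfies the graph hypotheses of Theorems IV.4 and IV.6. The obstruction below is an analogue of the twisted states of oscillator rings [13].

**Theorem V.1.** Let $d\ge2$.

1. For every $n\ge1$, a nonempty open set of initial states on $\mathcal P_n$ stays away from dissensus forever.
2. Under Assumption II.2, there are $c>0$ and connected graphs with $D\ge c\log N$ on which the probability of converging to dissensus tends to zero.

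*Proof.* First let $n=1$. With $c_\pm=v_i^\top v_{i\pm1}$,
$$9\dot v_i=(I-v_iv_i^\top)\sum_\pm(2c_\pm-c_\mp-1)v_{i\pm1}.$$
Place agent $j$ at angle $4\pi j/5$ on a great circle. This is an equilibrium. Put $\beta=\cos(4\pi/5)<-3/4$. The linearizations along the circle and in each normal coordinate are

$$9\dot\varphi_i=-(1-\beta)(4\beta+3)(\varphi_{i+1}+\varphi_{i-1}-2\varphi_i),\qquad 9\dot z_i=(\beta-1)(z_{i+1}+z_{i-1}-2\beta z_i).$$

Both are symmetric and negative semidefinite, with kernels of dimension $1$ and $2$. The total kernel has dimension $2d-3$, which is the dimension of the orbit $\mathcal O$ of the equilibrium under $O(d)$.

So $\mathcal O$ is a compact manifold of equilibria whose transverse eigenvalues are negative, and it is asymptotically stable [14]. Consequently, solutions starting close enough to $\mathcal O$ remain in any prescribed neighborhood of it under small enough persistent forcing.

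Now let $n$ be arbitrary. Start every agent within $\theta$ of its group's position, and allow a forcing of size $\theta$ on each agent. Choose one representative per group, and let $R$ be the largest distance from an agent to its representative.

Agents in a group share one covariance matrix. On $\mathcal O$, its top eigenvector is the group's position, with eigenvalue $\frac29(1-\beta)^2>0.7$. The next eigenvalue is $\frac23(1-\beta^2)<0.3$. By (2), $\dot R\le-R/4+2\theta$ near $\mathcal O$, so $R\le8\theta$. The representatives thus solve the system for $n=1$ with forcing $O(\theta)$. For a small $\theta$ independent of $n$, all agents stay near $\mathcal O$ forever. This proves statement 1.

For statement 2, take $\lfloor N/(5n)\rfloor$ copies of $\mathcal P_n$ with $n=\lceil c\log N\rceil$. Put leftover agents into one group of the last copy. Join the copies in a path by edges with distinct endpoints. These edges produce a forcing $O(1/n)$.

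For small $c$, each copy other than the last starts within $\theta$ of the above configuration with probability at least $N^{-1/2}$. These events are independent, so at least one occurs with probability tending to one. ∎

## VI. Conclusion

For generic laws of independent opinions, the covariance mechanism of [1] produces exact dissensus with high probability on every connected network of sufficiently large polylogarithmic minimum degree. To leading order, the network does not affect the outcome. For uniform opinions under (9), the outcome is set by the initial principal component.

Two questions remain open. We have not determined the true degree threshold between $c\log N$ and $(\log N)^K$. Nor do we know the weakest spectral condition under which uniform opinions reach dissensus.

## VII. Proofs

This section proves Lemma IV.5. We separate the unstable global mode from the rest of the system and treat it as an external input.

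### A. Notation and Three Estimates

Put $\eta=\ell^{-p}$ and $\omega(t)=2\ell N^{-1/2}e^{\kappa t}$, so that $\omega(T)=\eta$. All times lie in $[0,T]$, and $\int$ means $\int_0^t$.

Write $X\prec Y$, or $X=O_\prec(Y)$, if $|X|\le\ell^{C}Y$ with $C$ independent of $p$ and $K$. By the order in which $p$ and $K$ are chosen, $O_\prec(\eta)$ is small and $O_\prec(\delta)$ is smaller than $\eta$. From (9),

$$D^{-1/2}e^{\kappa\lambda t}\le\delta^2,\qquad\delta\ge N^{-1/4}. \tag{10}$$

Let $\|z\|_2^2=\sum_i\pi_i|z_i|^2$. Let $\Pi=\mathbf 1\pi^\top$, and $M=W-\Pi=W(I-\Pi)$. With $|x-x'|$ the Euclidean distance in $\mathbb R^{Nd}$,

$$\|x-x'\|_2\prec N^{-1/2}|x-x'|,\qquad\|Wz\|_\infty+\|Mz\|_\infty\prec\sqrt{N/D}\,\|z\|_2. \tag{11}$$

Put $Q(y)=yy^\top-|y|^2I/d$, applied agent by agent. For a path $b(t)$ of traceless symmetric matrices, define the *forced system*

$$\dot v_i^b=f(v_i^b,\,b+Z_i^b),\qquad Z^b=MQ(v^b)-Q(Wv^b),\qquad v^b(0)=x. \tag{12}$$

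Multiples of $I$ do not affect $f$. So the solution of (1) solves (12) with the input $b^*(t)=\sum_i\pi_iQ(v_i(t))$.

**One agent.** On traceless symmetric matrices define $L_xB=f(x,B)x^\top+xf(x,B)^\top$. Since $\langle B',L_xB\rangle=2f(x,B')^\top f(x,B)$, we have $0\preceq L_x\preceq I$. The second and fourth moments of the uniform law give $\mathbb EL_x=\kappa I$. Let $L$ be block diagonal with blocks $L_{x_i}$.

Let $y(x,B)$ be the solution at time $t$ of $\dot y=f(y,B(s))$ started at $x$. Put $\Gamma(x,B)=Q(y(x,B))$ and $|B|_t=\int|B|$. We have $y=[Gx]$ with $\dot G=BG$. Hence $y$ and $\Gamma$ have bounded first and second derivatives in $(x,B)$ on $|B|_t\le1$. The derivative of $\Gamma$ in $B$ at $0$ is $B\mapsto L_x\int B$.

For paths $B,B',F,F'$ of norm at most $\theta\le\frac12$, Taylor's formula therefore gives

$$\begin{aligned}&[\Gamma(x,B+F)-\Gamma(x,B)]-[\Gamma(x',B'+F')-\Gamma(x',B')]\\&\qquad=L_x\!\int(F-F')+O\Big(\theta|F-F'|_t+|F'|_t\big(|x-x'|+|B-B'|_t\big)\Big).\end{aligned} \tag{13}$$

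The same holds for $y$, with the first term on the right replaced by $O(|F-F'|_t)$.

**Linear growth.** We use the matrix Hoeffding inequality [15, Theorem 1.3]. It states that independent centered self-adjoint $n\times n$ matrices with $X_k^2\preceq A_k^2$, for fixed $A_k$, satisfy
$$\mathbb P\Big(\Big\|\sum X_k\Big\|\ge s\Big)\le2n\exp\Big(-\frac{s^2}{8\|\sum A_k^2\|}\Big).$$

Write $W(L-\kappa)W=\sum_k(w_kw_k^*)\otimes(L_{x_k}-\kappa)$, where $w_k$ is the image under $W$ of the $k$th normalized coordinate vector. As $\|w_k\|_2^2=(W^2)_{kk}\le1/D$, we may take $\|\sum A_k^2\|\le1/D$. So, with probability tending to one,

$$\|W(L-\kappa)W\|_2\le\delta. \tag{14}$$

Assume (14), and let $M_+$ be the positive part of $M$. The squared norm of $M_+^{1/2}(L-\kappa)M_+^{1/2}$ equals the spectral radius of $M_+(L-\kappa)M_+(L-\kappa)$, which is at most $\delta$. Hence
$$J:=L^{1/2}ML^{1/2}\preceq\|M_+^{1/2}LM_+^{1/2}\|_2\,I\preceq(\kappa\lambda+\sqrt\delta)I.$$
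Since $e^{tML}=I+ML^{1/2}\big(\int e^{sJ}ds\big)L^{1/2}$, we get $\|e^{tML}\|_2\prec e^{\kappa\lambda t}$. By variation of constants,

$$z=ML\!\int z+g\quad\Longrightarrow\quad\sup_{s\le t}e^{-\kappa\lambda s}\|z(s)\|_2\prec\sup_{s\le t}e^{-\kappa\lambda s}\|g(s)\|_2. \tag{15}$$

A term of $g$ of size $O_\prec(\eta\int\|z\|_2)$ can be absorbed into the left side.

**Concentration.** Call an event *negligible* if its probability is at most $Ce^{-c\ell^4}$. We may discard $\exp(C\log^3N)$ such events. By Hoeffding's inequality, independent centered variables $\Xi_k$ bounded by one satisfy

$$\|W\Xi\|_\infty+\|M\Xi\|_\infty\prec\delta^2 \tag{16}$$

outside a negligible event.

On a product of spheres, a $1$-Lipschitz function deviates from its mean by $r$ with probability at most $2e^{-cr^2}$, independently of the number of factors [16]. Let $\Phi$ be vector or matrix valued and $\Lambda$-Lipschitz on a set $\Omega$ of initial states. Extend its coordinates to Lipschitz functions on the whole product. We obtain a deterministic *center* $\bar\Phi$ such that $\{x\in\Omega:|\Phi-\bar\Phi|>\ell^2\Lambda\}$ is negligible.

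Suppose also that $\Omega$ is $O(d)$-invariant and $\Phi$ is equivariant, with vector or traceless symmetric values. Then the center can be taken to be zero. To see this, apply the bound at $gx$ for all signed permutation matrices $g$ and average over $g$. This group fixes no nonzero vector or traceless symmetric matrix.

We apply these bounds on a time grid of step about $N^{-2}$. All quantities involved are $C$-Lipschitz in time and all tolerances exceed $1/N$, so the bounds extend to intermediate times.

### B. The System without Input

Let $\Omega_t$ be the set of $x$ for which (14) holds and $\|Z^0\|_\infty,\|Wv^0\|_\infty\le\delta$ on $[0,t]$. This set is $O(d)$-invariant. By (16), $\mathbb P(\Omega_0)\to1$.

For $x,x'\in\Omega_t$, write $\partial$ for differences. Equation (13) with $B=B'=0$ gives

$$\partial\big[Q(v_k^0)-Q(x_k)\big]=L_{x_k}\!\int\partial Z_k^0+O(\delta T)\big(|\partial x_k|+|\partial Z_k^0|_t\big). \tag{17}$$

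Also $|\partial v_k^0|\le C(|\partial x_k|+|\partial Z_k^0|_t)$ and $|\partial Q(Wv^0)_k|\le C\delta|(W\partial v^0)_k|$. Insert these in the definition of $Z^0$ and apply (15):

$$\|\partial Z^0\|_2+\|\partial v^0\|_2\prec e^{\kappa\lambda t}\|\partial x\|_2. \tag{18}$$

By (10)–(12), each $Z_i^0(t)$ and $(Wv^0)_i(t)$ is $O_\prec(\delta^2)$-Lipschitz on $\Omega_t$. Their centers are zero. Outside negligible events, $x\in\Omega_t$ therefore implies

$$\|Z^0(t)\|_\infty+\|Wv^0(t)\|_\infty\prec\delta^2. \tag{19}$$

This is below $\delta/2$, so $x$ also belongs to the set at the next grid time. By induction, (19) holds on $[0,T]$ with probability tending to one.

Put $H=\sum_k\pi_kQ(x_k)$ and $R(t)=\sum_k\pi_kQ(v_k^0)-H$. The operator $\Pi LM=\Pi W(L-\kappa)W(I-\Pi)$ has norm at most $\delta$. Hence $\|\Pi L\,\partial Z^0\|_2\le C\delta\|\partial v^0\|_2$.

Averaging (17) and using (18) shows that $R(t)$ is $O_\prec(\delta N^{-1/2}e^{\kappa\lambda t})$-Lipschitz on $\Omega_t$. Its center is zero, so outside negligible events

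$$|R(t)|\prec\delta\omega(t). \tag{20}$$

Let $\Omega^*\subset\Omega_T$ be the set on which (19) and (20) hold throughout $[0,T]$. Then $\mathbb P(\Omega^*)\to1$.

### C. The System with a Deterministic Input

Fix $b$ with $|b|\le\omega$. Write $\Delta$ for a quantity with input $b$ minus the same quantity with input $0$, and put $\Theta=\Delta Z$. Then

$$\Theta=M\,\Delta Q(v)-\Delta Q(Wv),\qquad\Theta(0)=0. \tag{21}$$

We claim that on $\Omega^*$, outside a negligible event,

$$\|\Theta(t)\|_\infty\le\delta\omega(t)\quad\text{on }[0,T]. \tag{22}$$

Let $\Omega_t'\subset\Omega^*$ be the set where this bound holds up to time $t$.

*Concentration of $\Theta$.* For $x,x'\in\Omega_t'$, use (13) with $B=Z_k^0$ and $F=b+\Theta_k$, each evaluated at $x$ and at $x'$:

$$\partial\Delta Q(v_k)=L_{x_k}\!\int\partial\Theta_k+O\Big(\eta|\partial\Theta_k|_t+\omega\big(|\partial x_k|+|\partial Z_k^0|_t\big)\Big).$$

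The corresponding bound holds for $\partial\Delta v_k$. Since $Q$ is quadratic, $\|Wv^0\|_\infty\le\delta$ and $\|\Delta v\|_\infty\le C\omega$, we also have, agent by agent,

$$|\partial\Delta Q(Wv)|\le C\eta|W\partial\Delta v|+C\omega|W\partial v^0|.$$

Equations (15), (18) and (21) now give

$$\|\partial\Theta\|_2+\|\partial\Delta Q(v)\|_2+\|\partial\Delta v\|_2\prec\omega e^{\kappa\lambda t}\|\partial x\|_2.$$

By (10), (11) and (21), each $\Theta_k(t)$ is $O_\prec(\delta^2\omega)$-Lipschitz on $\Omega_t'$. Outside negligible events, it is therefore within $O_\prec(\delta^2\omega)$ of a deterministic center. We project the centers onto the ball of radius $\delta\omega$, which only improves the approximation, and take them piecewise constant in time.

Apply (16) to $L_{x_k}-\kappa$ acting on the integrated centers. This yields

$$\Big\|M(L-\kappa)\!\int\Theta\Big\|_\infty\prec\delta^2\omega. \tag{23}$$

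*Size of $\Theta$.* Use (13) once more, with $x'=x$, $B=Z_k^0$, $B'=0$, $F=b+\Theta_k$ and $F'=b$. By (19),

$$\Delta Q(v_k)=\big[\Gamma(x_k,b)-Q(x_k)\big]+L_{x_k}\!\int\Theta_k+O_\prec(\eta\delta\omega). \tag{24}$$

The bracketed terms are independent, identically distributed and bounded by $C\omega$. The rows of $M$ sum to zero, so by (16) their image under $M$ is $O_\prec(\delta^2\omega)$.

Likewise $\Delta v_k=y(x_k,b)-x_k+O(\delta\omega)$. The variables $y(x_k,b)-x_k$ are odd in $x_k$, hence centered. So $\|W\Delta v\|_\infty\prec\delta\omega$ and $\|\Delta Q(Wv)\|_\infty\prec\delta^2\omega$.

Combining these bounds with (21) and (23), in $\|\cdot\|_\infty$,

$$\Theta=\kappa M\!\int\Theta+O_\prec(\eta\delta\omega).$$

The matrix $e^{\kappa sM}=e^{\kappa sW}(I-\Pi)+\Pi$ has norm at most $3e^{\kappa s}$ on $\ell^\infty$, and $\omega$ grows at the same rate $\kappa$. Variation of constants gives $\|\Theta\|_\infty\prec\eta\delta\omega$. This is below $\delta\omega/2$, so induction along the grid proves (22).

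*The global mode.* We have $\Gamma(x_k,b)-Q(x_k)=L_{x_k}\int b+O(\omega^2)$. By (14), $\sum_k\pi_kL_{x_k}=\kappa I+O(\delta)$. Averaging (24) and using (20) and (22), we obtain

$$\sum_k\pi_kQ(v_k^b)=H+\kappa\!\int b+O_\prec(\eta\omega). \tag{25}$$

### D. The True Solution

The vector field (1) is polynomial and bounded on the complex ball $\|v\|_\infty\le2$, uniformly in the graph. So $b^*$ extends to a bounded analytic function on a strip of fixed width around the real axis.

For any fixed $A$, we can therefore approximate $b^*$ on $[0,T]$ within $N^{-A}$ by Taylor polynomials of degree $O(\log N)$ on $O(\log N)$ intervals, with coefficients rounded to $O(\log N)$ bits. There are at most $\exp(C\log^3N)$ such paths.

Project each path pointwise onto the ball of radius $\omega(t)$, and call the resulting family $\mathcal B$. With probability tending to one, (22) and (25) hold for every $b\in\mathcal B$. Define
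$$\mathcal M=\{G_b(T):b\in\mathcal B\},\qquad\dot G_b=bG_b,\quad G_b(0)=I.$$

We have $N^{-1/2}\le|\pi|\le(\rho/N)^{1/2}$ and $\max_i\pi_i/|\pi|\le\rho/\sqrt N\to0$. By the Lindeberg theorem, $H/|\pi|$ converges in law to a nondegenerate Gaussian traceless symmetric matrix, whose top eigenvalue is almost surely simple. So, with probability tending to one, $|H|\le\ell N^{-1/2}$ and the top two eigenvalues of $H$ differ by at least $N^{-1/2}/\ell$. The top eigenvector of $H$ is $q$.

Let $t^\dagger$ be the first time at which $|b^*|=\omega$, or $T$ if there is none. Some $b\in\mathcal B$ is within $N^{-A}$ of $b^*$ on $[0,t^\dagger]$. For $A=A(d)$ large, Gronwall's inequality gives $\|v-v^b\|_\infty\le N^{-2}$ there. Then (25) gives $b^*=H+\kappa\int b^*+O_\prec(\eta\omega)$, and hence

$$b^*(t)=e^{\kappa t}H+O_\prec(\eta\omega).$$

Since $e^{\kappa t}|H|\le\omega/2$, it follows that $t^\dagger=T$.

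By (19) and (22), $|v_i(t)-[G_b(t)x_i]|\prec\eta\delta$ on $[0,T]$. This error is at most $\delta$. In particular, $\|v(t)-x\|_\infty\le C\eta\le1/\ell$. Finally,

$$G:=G_b(T)=I+X+O_\prec(\eta^2),\qquad X=\kappa^{-1}(e^{\kappa T}-1)H.$$

The top eigenvalue gap of $X$ is at least $\eta/(2\ell^2)$. Both $GG^\top$ and $G^\top G$ equal $I+2X+O_\prec(\eta^2)$. For large $p$, perturbation of a simple eigenvalue gives $\sigma_1^2/\sigma_2^2-1\ge\eta\ell^{-3}$. It also places both leading singular vectors within $O_\prec(\eta)\le\ell^{-5}$ of $q$, with consistent signs because $G$ is close to $I$. This proves Lemma IV.5. ∎
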